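# Arbitrarily Slow Sweeps and Arbitrarily Slow Convergence in Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) converges on the states that it visits infinitely often. We ask how long it can stay away from such a state in a fixed finite Stochastic Shortest-Path problem. We show that, with the zero heuristic, the time needed to sweep these states $k$ times can exceed any given computable function of $k$. With an admissible heuristic that fails to be monotonic at a single state, the values can converge more slowly than any given computable rate. Both results hold with probability 1 and for every way of breaking ties. They follow from a simulation of counter machines by RTDP, which also shows that it is undecidable whether the algorithm can ever visit a given state.

## 1. Introduction

Value Iteration solves a Stochastic Shortest-Path (SSP) problem by updating every state in every iteration. RTDP (Barto, Bradtke, & Singh, 1995) updates only the states that it meets on greedy walks from the initial state. The values therefore decide which states are updated, and the updates in turn change the values.

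Bonet (n.d.) studied this feedback through the set $R$ of states visited infinitely often and the times $\tau_1<\tau_2<\cdots$ at which successive sweeps of $R$ are completed. For monotonic heuristics, his Theorem 9 bounds the error at time $\tau_k$ by a geometric sequence in $k$. He noted that uniform control of the expected sweep times could turn this into exponential convergence, but did not obtain such control. He also asked whether the convergence guaranteed for admissible heuristics is exponential or subexponential.

We ask how fast the times $\tau_k$ can grow on a fixed finite problem. A walk that follows a fixed policy has $\tau_k=O(k)$. For RTDP we prove three results.

* For every computable $f$ there is a finite SSP on which RTDP with the zero heuristic has $\tau_k\ge f(k)$ for all large $k$, with probability 1 (Theorem 9).
* For every computable, nondecreasing and unbounded $f$ there are a finite SSP and an admissible heuristic for which the error on $R$ after $k$ updates is at least $1/f(k)$ for all large $k$, with probability 1. The error at the initial state is that large infinitely often (Theorem 10).
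* It is undecidable whether RTDP with the zero heuristic can visit a given state, even when the optimal policy is unique (Theorem 11).

For instance, on one fixed problem on which every policy is proper, the error of RTDP eventually stays above $1/\log\log k$. The finite-time analyses known to us (Bonet & Geffner, 2003; Strehl, Li, & Littman, 2006; Efroni, Merlis, Ghavamzadeh, & Mannor, 2019) give upper bounds in settings where the values move in only one direction. We know of no earlier lower bounds of the present kind.

Section 2 fixes the notation. Section 3 builds an SSP on which RTDP runs a counter machine, and Section 4 derives the three results and shows what limits them. Section 5 discusses related work and open questions.

## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems

An SSP has a finite set of states, an initial state $1$, and an absorbing cost-free goal $t$. Each other state $i$ has a finite set of controls $U(i)$, with costs $g(i,u)$ and transition probabilities $p(i,u,j)$. All our examples have rational data and satisfy Bonet's assumptions:

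(A1) some stationary policy is *proper*, meaning that it reaches $t$ with probability 1 from every state;

(A2) $g(i,u)>0$ for $i\ne t$;

(A3) $p(i,u,i)=0$ for $i\neq t$.

All vectors are zero at $t$. The optimal cost vector $J^*$ is the unique fixed point of the operator

$$(TJ)(i)=\min_{u\in U(i)}\Big\{g(i,u)+\sum_j p(i,u,j)J(j)\Big\}\tag{1}$$

(Bertsekas & Tsitsiklis, 1996). A vector $J\ge0$ is *admissible* if $J\le J^*$, and *monotonic* if $J\le TJ$. The zero vector has both properties.

### 2.2 Real-Time Dynamic Programming

RTDP keeps a vector $J$, initially equal to a heuristic $J_0$. A *trial* starts at state $1$. At a state $i\ne t$, the algorithm selects a control $u$ attaining the minimum in (1), replaces $J(i)$ by $(TJ)(i)$, and moves to $j$ with probability $p(i,u,j)$. At $t$ it starts a new trial, keeping $J$. Arithmetic is exact. Ties may be broken by any rule, which may be randomized and may depend on the past.

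Time counts updates across all trials, and $J_k$ is the vector after $k$ updates. Let $R$ be the set of states updated infinitely often, and let $\|\cdot\|_R$ be the sup norm over $R$. Put $\tau_0=0$, and let $\tau_{k+1}$ be the first time by which every state of $R$ has been updated since $\tau_k$.

**Theorem 1 (Barto et al., 1995; Bertsekas & Tsitsiklis, 1996)** *Assume A1 and A2, and let $J_0$ be admissible. Then $J_k\le J^*$ for all $k$. With probability 1, every trial ends and $\|J^*-J_k\|_R\to0$.*

### 2.3 Counter Machines

A *two-counter machine* has finitely many locations and two counters $n_1,n_2\ge0$. The location $q$, together with the set of counters that are zero, determines a *transition*. The transition gives a new location $q'$ and increments $\delta_1,\delta_2\in\{-1,0,1\}$, and it never decrements a zero counter.

Our machines run forever. A machine *signals* when it is at a distinguished location $q_*$. We assume that $q_*$ is not the initial location and that no transition leads from $q_*$ to itself.

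By Minsky (1967), there is one such machine $M$ with the following property. Given a Turing machine with a designated state, one can compute initial counters from which $M$ simulates it, taking at least one step per simulated step and signalling once for each visit to the designated state. We fix this $M$.

## 3. Simulation of a Counter Machine

The main obstacle to computing with RTDP is that reading a value may overwrite it. If the selected control depends on $J(j)$, then the walk may move to $j$, update it, and go on for arbitrarily many steps. We therefore store data in quantities that such walks preserve. The algorithm will guess the next configuration of $M$ at random, check the guess, and accept it by flipping one bit.

### 3.1 The Dynamics of the Error

**Lemma 2** *Let transition probabilities satisfying A3 be given, and let $V\ge0$ be a vector such that*

$$g(i,u)\overset{\text{def}}{=}V(i)-\sum_jp(i,u,j)V(j)>0\qquad(i\ne t,\ u\in U(i)).\tag{2}$$

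*With these costs, every policy is proper and $J^*=V$. In terms of the error $e=V-J$, RTDP at state $i$ selects a control that maximizes $\sum_jp(i,u,j)e(j)$ and replaces $e(i)$ by the maximum.*

**Proof:** Under any policy, the expected cost of the first $k$ steps from $i$ telescopes to at most $V(i)$. The costs are bounded away from zero, so the expected time to reach $t$ is finite. The expression in braces in (1) equals $V(i)-\sum_jp(i,u,j)e(j)$, which gives the remaining claims. □

From now on, the name of a state also denotes its current error. We write a control as the linear form $\sum_jp(i,u,j)e(j)$, with the missing probability going to $t$. Thus the control $d/2$ leads to the state $d$ or to the goal, with probability $1/2$ each.

### 3.2 Encoding of Configurations

Choose a rational $\gamma>0$ and rational codes $\lambda_q\in(0,1/2)$ for the locations of $M$. The codes are more than $4\gamma$ away from one another and from $0$, $1/4$ and $1/2$. Only the code of $q_*$ exceeds $1/4$.

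A configuration is represented by a vector $x\in(0,1/2)^4$, where $x_i\approx2^{-n_i-2}$ for $i=1,2$, $x_3\approx\lambda_q$, and $x_4$ is a tolerance. For a transition $\theta$ from $q$ to $q'$, let $P_\theta$ be the set of pairs $(x,x')\in(0,1/2)^8$ such that

$$|x_3-\lambda_q|<2\gamma,\qquad|x'_3-\lambda_{q'}|<\gamma,\qquad x_4/16<x'_4<x_4/8,$$

and, for $i=1,2$,

$$|x'_i-2^{-\delta_i}x_i|<x_4,\qquad\begin{cases}x_i>3/16&\text{if }\theta\text{ requires }n_i=0,\\x_i<3/16&\text{otherwise.}\end{cases}$$

For a set $P$ defined by strict linear inequalities, $\bar P$ denotes the set defined by the corresponding weak ones. If the initial configuration is $(q_0,n_1,n_2)$ and $N=n_1+n_2$, put

$$x^{(0)}=\big(2^{-n_1-2},\ 2^{-n_2-2},\ \lambda_{q_0},\ 2^{-N}/100\big).$$

**Lemma 3** *Suppose that $(x^{(l-1)},x^{(l)})\in\bar P_{\theta_l}$ for $l=1,\dots,r$. Then $\theta_1,\dots,\theta_r$ are the first $r$ transitions of $M$, and $|x_3^{(r)}-\lambda_q|\le\gamma$ for the location $q$ reached. If $\theta$ is the next transition, the open set $\{x':(x^{(r)},x')\in P_\theta\}$ is not empty.*

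**Proof:** We use induction on $r$. Suppose that $\theta_1,\dots,\theta_r$ are correct, and let $n_i(l)\le N+l$ be the counters after $l$ steps. We have $0<x_4^{(l)}\le8^{-l}2^{-N}/100$. The quantity $2^{n_i(l)+2}x_i^{(l)}$ starts at 1, and between steps $l$ and $l+1$ it changes by at most

$$2^{N+l+3}x_4^{(l)}\le\tfrac{8}{100}\,4^{-l}.$$

These bounds sum to less than $1/8$. Hence $7/32<x_i^{(r)}<9/32$ if $n_i(r)=0$, and $0<x_i^{(r)}<9/64$ otherwise. The bound on $x_3^{(r)}$ holds by definition.

It follows that $x^{(r)}$ satisfies strictly the conditions on $x$ alone for the correct next transition, and violates the weak conditions for every other transition. The point $(2^{-\delta_1}x_1^{(r)},2^{-\delta_2}x_2^{(r)},\lambda_{q'},x_4^{(r)}/10)$ lies in the stated open set. □

### 3.3 The Construction

The SSP consists of nine cells, some gates, a tail, a balancer and the initial state. Its costs are given by (2). Outside the tail $J_0=0$, so there $V$ equals the initial error.

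*Cells.* A cell has a *hub* and some *registers*. The only control of a register leads to the hub with probability 1.

* The *switch* has hub $H$ and registers $a_0,a_1,m,m'$. The controls of $H$ are $a_0/4$, $a_1/4$, $m/4$ and $m'/4$. Initially $a_0=m=m'=1$, $a_1=2$ and $H=9/10$.
* Each of eight *dials* has hub $h_j$ and registers $d_j,s_j$. The controls of $h_j$ are $d_j/2$ and $s_j/3$. The dials form two *banks* of four, numbered 0 and 1. In each bank, the four initial values of $d_j-1$ are the coordinates of $x^{(0)}$. Initially $h_j=3d_j/4$ and $s_j=5h_j/2$.

For $y>0$, put $\langle y\rangle=2^{-\lfloor\log_2y\rfloor}y-1$. The *reading* of dial $j$ is $\langle d_j\rangle$, which does not change when $d_j$ is halved.

The *parity* of a number $2^i$, $i\in\mathbb Z$, is $i\bmod2$. The parity of $m$ is called the *turn*, and that of $m'$ the *flag*. When the turn is $b$, bank $b$ is *current* and the other bank is *free*. The states $H$, $h_j$ and $s_j$ are called *safe*, and $\sigma$ denotes the sum of their errors.

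*Release gates.* For $b=0,1$ and each dial $j$ of bank $1-b$, there is a state with the two controls

$$(a_b+m+d_j)/20\qquad\text{and}\qquad(7H+2h_j)/20.$$

*Flip gates.* Let $y\in\{m,m'\}$ and $b\in\{0,1\}$. Let $P$ be a set of vectors $\xi$, indexed by the dials and defined by finitely many strict rational linear inequalities, among them $0<\xi_j<1/2$. To each inequality $\alpha_0+\sum_j\alpha_j\xi_j>0$ associate the form $\alpha_0H+\sum_j\alpha_j(h_j-H)$. Let $\mathcal L$ consist of these forms and the eight forms $2h_j-s_j$.

The gate $F(y,b,P)$ is a state with one control $\kappa(\phi+K\sigma)$ for each $\phi$ in the list

$$y,\qquad\tfrac32H,\qquad2v-3H\quad\big(v\in\{a_b,m,m'\}\big),\qquad2H-L\quad(L\in\mathcal L).\tag{3}$$

The integer $K$ is large enough to make all coefficients nonnegative. The rational $\kappa>0$ is small enough that the coefficients of each control sum to at most $1/2$. RTDP selects a control whose $\phi$ is largest, so we identify controls with their forms $\phi$. The first one is the *command*.

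We use the following flip gates.

* For each transition $\theta$ and each $b$, the gate $F(m,b,P_\theta)$, where $x$ refers to bank $b$ and $x'$ to bank $1-b$.
* The *arming gate* $F(m',1,P_-)$, where $P_-$ requires the third coordinates of both banks to be below $1/4$.
* The *firing gate* $F(m',0,P_+)$, where $P_+$ requires both to be above $1/4$. In this gate the command is $m'+z$ instead of $m'$, where $z$ is the first state of the tail.

*Tail.* There are two versions.

* The *short tail* is the single state $z$, which leads to $t$. Here $V(z)=1/10$, and $J_0(z)$ is either $0$ or $1/10$.
* The *ring* has states $z,z',z''$, whose only controls are $z'$, $z''$ and $z/2$ respectively. On these states $V=(6,5,4)$ and $J_0=(6,5,3)$.

A trial that enters the ring makes a geometric number of full rounds, with mean 2. The errors $(z,z',z'')$ start at $(0,0,1)$. After a total of $\nu\geq1$ rounds they are

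$$(0,\,2^{-i},\,0)\ \text{ if }\nu=2i+1,\qquad(2^{1-i},\,0,\,2^{-i})\ \text{ if }\nu=2i.\tag{4}$$

Thus, after an odd number of rounds, the error in the ring cannot be seen from outside it.

*Balancer and initial state.* The balancer has the nine controls $H/2$ and $h_j/2$. State $1$ has a single control. It leads to the balancer with probability $1-2^{-16}$ and divides the remaining probability equally among the gates and the safe states.

Finally, put $V=7$ at the gates and the balancer, and $V(1)=8$. Then (2) holds at every state. The initial counters of $M$ affect only the costs.

### 3.4 Correctness of the Simulation

A trial enters at most one cell. It then alternates between the hub and the registers, and it ends just after an update of the hub. So at the start of any trial, each cell is either *untouched*, with its initial errors, or *settled*, meaning that its hub equals the largest of the hub's controls.

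In every cell, each register is at least the hub, and the hub is at least each of its controls. These inequalities hold initially and are preserved by updates. In particular, errors in cells never increase, and $h_j\le d_j\le2h_j$.

**Lemma 4** *The following hold in every run.*

(a) *The registers of the switch are powers of two, and $a_b$ has parity $b$.*

(b) *The parity of $y\in\{m,m'\}$ changes only when the command of a flip gate leads to $y$.*

(c) *The reading of a dial changes only while its bank is free.*

(d) *Suppose that the command of $F(y,b,P)$ is selected, and that $z=0$ if this is the firing gate. Then all cells are settled, $a_{1-b}=4H$, $y=2H$, and $H\le h_j\le3H/2$ for all $j$. Moreover, $y$ has parity $b$ and the vector of readings lies in $\bar P$.*

**Proof:** We use induction on the trials.

An untouched switch can be entered only at its hub. Indeed, in that case $a_b+m\le3<7H$ and $d_j\le2h_j$, so no release gate selects its first control. At a flip gate, $\frac32H=1.35$, whereas $2v-3H\le1.3$ and the command is at most $1.1$. For the last bound, note that $z$ keeps its initial error until the firing command has been selected.

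In a settled switch, $H$ is a power of two, each register equals $H$, $2H$ or $4H$, and some register equals $4H$. An update sets a register to $H$. This changes its parity exactly when the register was $2H$. Apart from commands, the walk can reach a register of the switch in three ways.

* The hub selects it. Then it equals $4H$.
* A release gate selects its first control. Then $a_b+m\ge7H$, so $a_b=m=4H$.
* A flip gate selects $2v-3H$. Then $2v-3H\ge\frac32H$, so $v=4H$.

None of these changes a parity, and commands do not lead to $a_0$ or $a_1$. This proves (a) and (b).

When the hub of a dial leads to $d_j$, the update halves $d_j$. The only other way to reach $d_j$ is through its release gate. In that case $m=a_b$, so the turn is $b$ and the dial is free. This proves (c).

In (d) we have $y\ge\frac32H$, so the switch is settled. The command is at most $4H$, and therefore none of $a_b,m,m'$ equals $4H$, since its control would be worth $5H$. Hence $a_{1-b}=4H$ and $y=2H$, and $y$ has parity $b$.

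Comparison with the controls $2H-L$ now gives $L\ge0$ for all $L\in\mathcal L$. The inequality $s_j\le2h_j$ shows that dial $j$ is not untouched, and then that $h_j=d_j/2$. The other inequalities say that $\xi=(h_j/H-1)_j$ lies in $\bar P\subseteq[0,1/2]^8$. Since $H$ is a power of two, $\xi_j=\langle d_j\rangle$. □

Let *stage* $r$ be the period between the $r$th and the $(r+1)$th change of the turn, with stage 0 starting at time 0. By Lemma 4, the readings of the current bank are constant during a stage, and those of consecutive stages satisfy the hypothesis of Lemma 3. Thus stage $r$ represents the configuration of $M$ after $r$ steps. We call it a *signal stage* if $M$ signals at that step.

It remains to show that every stage ends. The *level* of a cell is $-\log_2$ of the error at its hub. The *spread* $Z$ is the difference between the largest and the smallest level.

**Lemma 5** *With probability 1, infinitely many trials start with all cells settled and $Z\le2^{17}$.*

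**Proof:** Every hub is a successor of state 1, so all cells are eventually settled. Consider a later trial, and let $\Delta\ge0$ be the increase in the level of the cell that it enters, with $\Delta=0$ if it enters none.

An update divides a hub by at most 4, and is followed by the goal with probability at least $1/2$. Hence $E\Delta\le4$ and $E\Delta^2\le24$, wherever the cell is entered.

A register that has been updated in the trial offers the hub at most half of the hub's value at the start of the trial. A cell has at most four registers, so four passes from the hub to a register and back at least halve the hub. Consequently $E\Delta\ge\frac12\cdot4^{-4}=2^{-9}$ for a trial that goes through the balancer. Such a trial can enter only a cell of smallest level.

Let $W=\sum(\ell_A-\ell_B)^2$, summed over unordered pairs of cells, where $\ell$ denotes the level. Raising $\ell_A$ by $\Delta$ changes $W$ by $2\Delta\sum_B(\ell_A-\ell_B)+8\Delta^2$. The sum over $B$ is always at most $8Z$, and it is at most $-Z$ when $A$ has smallest level. So the expected change of $W$ in a trial is at most

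$$-(1-2^{-16})\,2^{-8}Z+2^{-16}\cdot64Z+192\ \le\ -2^{-9}Z+192.$$

This is less than $-1$ when $Z>2^{17}$. Since $W\ge0$, optional stopping shows that from any such position the spread returns to $[0,2^{17}]$ with probability 1. □

**Lemma 6** *For all $Z_0,\rho>0$ there is $c>0$ with the following property. Suppose that a trial starts with all cells settled and $Z\le Z_0$. Let $F(y,b,P)$ be a gate such that $y$ has parity $b$. Suppose that there is a cube of side $\rho$ all of whose points, taken as readings of the free bank and combined with those of the current bank, give vectors in $P$. Then, with conditional probability at least $c$, the command of this gate leads to $y$ within $1/c$ trials, before any other change of the turn or the flag.*

**Proof:** We prescribe a sequence of short trials. Each has probability bounded below by a constant, and their number is bounded in terms of $Z_0$ and $\rho$.

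A *tick* of a cell is a trial that goes from state 1 to the hub, then to whichever register is selected, back to the hub, and to the goal. A tick divides the hub by at most 4, and four ticks divide it by at least 2.

Under ticks, the hub of a dial runs in decreasing order through the numbers $d_j/2^i$ and $s_j/3^i$ for $i\ge1$, where $d_j$ and $s_j$ are the starting values. The hub of the switch runs through consecutive powers of two, because one of $a_0,a_1$ equals $2H$. Just after $H$ has decreased, the registers with the parity of $H$ equal $4H$, and the others equal $2H$.

*Guessing.* Let $\beta$ be the turn. Tick the switch until $H$ has just decreased to a value of parity $\beta$. Then $a_\beta=m=4H$.

For each free dial $j$, tick it until $h_j<H$ and $\langle h_j\rangle$ lies in the corresponding side of the cube. This takes a bounded number of ticks. Indeed, $\log_23$ is irrational, so every orbit of the rotation by $\log_23$ modulo 1 meets every interval of a given length within a bounded number of steps.

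The release gate of $j$ now strictly prefers its first control, because $8H+d_j-7H-2h_j\ge H-h_j>0$. Prescribe the trial that goes through this gate to $d_j$, then to $h_j$ and $t$. It copies $h_j$ into $d_j$. When all four free dials have been treated, the readings lie in $P$.

*Aligning.* Tick the switch until $H$ has just decreased to a value of parity $1-b$ that is at most $\min_jd_j/4$. Then tick each dial until $h_j$ first equals $(1+\langle d_j\rangle)H$. This number occurs in the sequence $d_j/2^i$, and when it is first reached we have $d_j=2h_j$. Next prescribe the trial $1,s_j,h_j,t$, which makes $s_j=h_j$ and leaves $h_j$ unchanged. After this has been done for all dials, every $L\in\mathcal L$ is positive, $a_{1-b}=4H$, and $a_b=y=2H$.

*Accepting.* Let $v$ be the member of $\{m,m'\}$ other than $y$. If $v=4H$, visit the gate. Should the command be selected, let it lead to $y$, and we are done. Otherwise the control $2v-3H$ is selected. Let it lead to $v$, then to $H$ and $t$. This makes $v=H$ without changing $H$ or any parity.

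Now the command is worth at least $2H$, and every other form in (3) is worth less than $2H$. Visit the gate and let the command lead to $y$. □

Let $N_n$ be the number of updates of $z$ made while exactly $n$ signal stages have begun.

**Theorem 7** *For either tail and any rule for breaking ties:*

(a) *with probability 1, every stage ends;*

(b) *if $M$ signals infinitely often, then with probability 1 the set $R$ contains every state other than $t$;*

(c) *$E N_n\le16$ for all $n\ge0$.*

**Proof:** (a) Fix a stage with turn $b$, and let $\theta$ be the next transition of $M$. By Lemma 3, the gate $F(m,b,P_\theta)$ has a cube as required in Lemma 6, and this cube is fixed throughout the stage. If the stage lasted forever, Lemma 5 would give infinitely many disjoint occasions to apply Lemma 6 with the same $c$. With probability 1, one of them succeeds and changes the turn.

(b) By Lemma 4(d), each stage after stage 0 begins with all cells settled and $Z\le1$. With probability $3/4$, the trial then ends after one update of $H$, which leaves $H$ unchanged. Lemma 6, with $Z_0=1$ and $\rho=1/8$, therefore gives a constant $c'>0$, independent of the stage, with two properties:

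* in a non-signal stage that begins with flag 1, the flag becomes 0 with probability at least $c'$;
* in a signal stage that begins with flag 0, the firing command is selected with probability at least $c'$.

Suppose that the firing command is selected only finitely often. After its last selection, the flag can change only from 1 to 0, so it is eventually constant. There are infinitely many stages of each kind. By the conditional Borel–Cantelli lemma, either constant value has probability zero.

Hence the firing command is selected infinitely often. Each time it leads to $z$ with probability $\kappa$, so the tail lies in $R$. State 1 and its successors also lie in $R$. Each hub tends to zero, since it is halved with probability at least $4^{-4}$ whenever a settled cell is entered there. A register is positive and at most four times its hub, so the registers lie in $R$ too.

(c) Call a trial a *toss* if the firing command is selected and leads to $m'$ or $z$. These two states have the same coefficient, so a toss goes to each with probability $1/2$. We count the tosses in the period that defines $N_n$.

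Suppose that $z=0$ at a toss. By Lemma 4(d), the stage is a signal stage, and with probability $1/2$ the flag becomes 1 while $z$ stays 0. If that happens, the period has no further toss. During the rest of this stage the arming command is excluded by $P_-$, and the firing command is excluded by the flag. During the later stages of the period the firing command is excluded by $P_+$.

Suppose instead that $z\ne0$ at a toss. With probability at least $1/4$, the trial enters the tail and leaves $z=0$. For the ring this follows from (4), by making exactly one round. The value of $z$ then stays 0 until the next toss.

Thus, given the past at any toss, the probability that this toss or the next is the last one of the period is at least $1/8$. The expected number of tosses is therefore at most 16. Each toss causes at most one update of $z$ in conditional expectation, and no other trial reaches $z$. □

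## 4. Convergence Results

Let $\nu(k)$ be the number of updates of $z$ up to time $k$.

**Lemma 8** *Let $\varphi:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There are initial counters such that, for either tail and with probability 1, $R$ contains every state other than $t$ and $\nu(k)\le\varphi(k)$ for all large $k$.*

**Proof:** Let $k_n$ be the least $k$ with $\varphi(k)\ge n^3$. This sequence is computable. Choose the counters so that $M$ signals infinitely often, the $n$th time after at least $k_n$ steps. The claim about $R$ is Theorem 7(b).

By Theorem 7(c) and Markov's inequality,

$$P(N_0+\dots+N_n>n^3)\le16(n+1)/n^3.$$

These bounds are summable, so with probability 1 we have $N_0+\dots+N_n\le n^3$ for all large $n$. If exactly $n$ signal stages have begun by time $k$, then $k\ge k_n$, because every stage takes at least one update. Hence $\nu(k)\le n^3\le\varphi(k)$ for all large $k$. □

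### 4.1 Sweep Times

**Theorem 9** *For every computable $f:\mathbb N\to\mathbb N$ there is a finite SSP satisfying A1–A3 on which RTDP, with the zero heuristic and any rule for breaking ties, behaves as follows. With probability 1, every state is visited infinitely often and*

$$\tau_k\ge f(k)\qquad\text{for all large }k.$$

*The states, controls and transition probabilities do not depend on $f$.*

**Proof:** We may assume that $f$ is strictly increasing. Use the short tail with $J_0(z)=0$. Apply Lemma 8 with $\varphi(l)=\max\{k:f(k)\le l\}$, taken to be 0 if the set is empty. Every sweep updates $z$, so $k\le\nu(\tau_k)\le\varphi(\tau_k)$ for all large $k$. This gives $f(k)\le\tau_k$. □

In particular, A1–A3 and monotonicity do not give a uniform bound on the expected durations $E(\tau_{k+1}-\tau_k)$. This does not show that the values converge slowly, since the neglected state has its exact value after its first visit. A single failure of monotonicity changes that.

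### 4.2 Admissible Heuristics

**Theorem 10** *For every computable, nondecreasing and unbounded $f:\mathbb N\to\{1,2,\dots\}$ there are a finite SSP satisfying A1–A3 and an admissible heuristic $J_0$ such that, for any rule for breaking ties and with probability 1,*

$$\|J^*-J_k\|_R\ge1/f(k)\quad\text{for all large }k,$$

$$J^*(1)-J_k(1)\ge1/f(k)\quad\text{for infinitely many }k.$$

*Every policy is proper. The heuristic is zero outside three states, and $J_0(i)\le(TJ_0)(i)$ at every state but one. Only the costs depend on $f$.*

**Proof:** Use the ring. Its three controls have cost 1, and monotonicity fails only at $z'$. Apply Lemma 8 with $\varphi=\lfloor\frac12\log_2f\rfloor$, so that $2^{-\nu(k)}\ge f(k)^{-1/2}$ for all large $k$.

By (4), the largest error in the ring at time $k$ is at least $2^{-\nu(k)}$. This also holds in the middle of a round, because the error $2^{-i}$ is copied before it is overwritten. The ring lies in $R$, which proves the first bound.

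Each trial that enters the ring leaves $\nu$ even with probability at least $1/4$, and then $z\ge2^{-\nu}$. With a fixed positive probability, the next trial visits the firing gate and sets its error to at least $\kappa z$. The trial after that begins by updating state 1, which has the firing gate among its successors. So there is a constant $c>0$ such that, with probability 1,

$$J^*(1)-J_k(1)\ge c\,2^{-\nu(k)}\ge c\,f(k)^{-1/2}$$

for infinitely many $k$. Since $f(k)\to\infty$, the second bound follows. □

The first bound also gives $E\|J^*-J_k\|_R\ge1/(2f(k))$ for all large $k$. Thus no computable rate can be added to Theorem 1, almost surely or in expectation, even with constants that depend on the problem.

### 4.3 Visited States

**Theorem 11** *Consider RTDP with the zero heuristic and any rule for breaking ties. The input is a rational SSP satisfying A1–A3, together with a state $z$.*

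(a) *It is $\Pi^0_2$-hard to distinguish $P(z\in R)=1$ from $P(z\in R)=0$.*

(b) *It is undecidable whether $z$ is visited with positive probability. This remains so when every state has a unique optimal control and $z$ is unreachable under the optimal policy.*

**Proof:** (a) Use the short tail with $J_0(z)=0$. By Theorem 7(b) and (c), $P(z\in R)$ is 1 if $M$ signals infinitely often and 0 otherwise. Whether a Turing machine enters a designated state infinitely often is a $\Pi^0_2$-complete problem.

(b) Given a Turing machine, choose the counters so that $M$ signals infinitely often if the Turing machine halts, and never otherwise. Call the construction with the short tail and initial error $z=0$ the *reference problem*. In the first case it visits $z$ with probability 1, by Theorem 7(b). In the second case it never visits $z$, by Lemma 4(d).

Fix a stationary policy $\mu$ that does not use the firing command. Every control not used by $\mu$ leads to $t$ with probability at least $1/2$. Redirect half of that probability to a new state $w$. Give $z$ and $w$ one control each, leading to $t$ at cost 33. Define the other costs by (2), using $V(z)=V(w)=0$, and take $J_0=0$.

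The policy $\mu$ is proper, and the vector that equals 33 on $\{z,w\}$ and $V$ elsewhere solves the Bellman equation. Only the controls of $\mu$ attain the minima. Thus $\mu$ is the unique optimal stationary policy, and it does not reach $z$.

Until $z$ or $w$ is visited, $V-J$ evolves as the error does in the reference problem. A finite history that avoids $w$ and ends on first reaching $z$ has positive probability in one problem exactly when it does in the other.

Once $w$ has been updated, every control outside $\mu$ is evaluated at more than $33/4>8$. By admissibility, a competing control of $\mu$ is evaluated at no more than 8. From then on RTDP follows $\mu$ and cannot reach $z$. Hence $z$ is visited with positive probability if and only if the Turing machine halts. □

### 4.4 Limits of the Results

Computability cannot be dropped from Theorem 9. Suppose that the data are rational, that every state is visited infinitely often with probability 1, and that ties are broken uniformly or in a fixed order. Then $P(\tau_k>l)$ is a computable rational number that tends to 0 as $l\to\infty$. We can therefore compute $f(k)$ with $P(\tau_k>f(k))<2^{-k}$, and almost surely $\tau_k\le f(k)$ for all large $k$.

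The examples in Theorems 9 and 10 have several optimal controls at some states. A standard argument shows that this is necessary.

**Proposition 12** *Assume A1 and A2, let $J_0$ be admissible, and suppose that each state $i\neq t$ has a unique optimal control $\mu^*(i)$. Then, with probability 1, $\tau_k=O(k)$ and $\|J^*-J_k\|_R$ tends to zero exponentially fast.*

**Proof:** If a control is selected infinitely often, then almost surely its successors lie in $R\cup\{t\}$. Passing to the limit in the update and using Theorem 1, we see that the control is optimal. Hence only $\mu^*$ is used from some trial on.

For each $n$, couple the trials from the $n$th on with independent trajectories of $\mu^*$, for as long as RTDP follows $\mu^*$. With probability 1, one of these couplings never fails. So $R$ is the set of non-goal states reachable under $\mu^*$, and $\tau_k=O(k)$ by the law of large numbers.

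Let $D(i)$ be the expected number of steps from $i$ to $t$ under $\mu^*$. Then $\sum_jp(i,\mu^*(i),j)D(j)=D(i)-1$. Therefore late updates do not increase $\max_{i\in R}(J^*-J)(i)/D(i)$, and each late sweep multiplies it by at most $1-1/\max_iD(i)$. □

## 5. Discussion

The walk of RTDP can carry out an arbitrary computation while its values converge. The computation controls the intervals between visits to a state, and if an error is hidden behind that state, it controls the rate of convergence too. The construction stores its data in errors that tend to zero. The results thus concern the exact algorithm of the convergence theorems, and they do not describe fixed-precision implementations.

The closest earlier work is Bonet's (n.d.), from which the set $R$ and the times $\tau_k$ are taken. Bonet and Geffner (2003) bound the number of trials of a labeled variant with monotonic heuristics. Strehl et al. (2006) prove PAC bounds for a variant that skips small updates. Efroni et al. (2019) bound the regret of finite-horizon RTDP independently of the number of trials, and Leclère (2026) extends their argument to stochastic dual dynamic programming. These analyses charge progress to a bounded potential that moves in one direction. They do not bound the time between visits to a given state.

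On the side of complexity, Fearnley and Savani (2015) show that predicting a form of policy iteration is PSPACE-complete. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi (2019) simulate counter programs by synchronous Value Iteration and obtain EXPTIME-completeness for horizons written in binary. Varonka and Watanabe (2025) identify decidable cases of reachability for Bellman operators, and Andrade, Frongillo and Piliouras (2023) show that replicator dynamics in games is Turing complete. All of these systems are deterministic. In RTDP the order of the updates is random and is produced by the values being updated, so the simulation has to survive every such order.

Two of our ingredients are borrowed. Representing machine configurations by real numbers under affine maps is standard (Koiran, Cosnard, & Garzon, 1994). The term $K\sigma$, which removes negative coefficients, is a form of the offset technique used by Balaji et al. As far as we know, the cells, the gates and the use of the ring to hide an error are new.

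Two questions remain open. We do not know how few states suffice for subexponential convergence. We also do not know whether Theorems 9 and 11 hold for variants that sample successors according to the gap between upper and lower bounds, such as Bounded RTDP (McMahan, Likhachev, & Gordon, 2005).

## References

Andrade, G., Frongillo, R., & Piliouras, G. (2023). No-regret learning in games is Turing complete. In *Proceedings of EC-2023*.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G., & Shirmohammadi, M. (2019). On the complexity of value iteration. In *Proceedings of ICALP-2019*. arXiv:1807.04920.

Barto, A., Bradtke, S., & Singh, S. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, *72*, 81–138.

Bertsekas, D., & Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, University of California, Los Angeles.

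Bonet, B., & Geffner, H. (2003). Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proceedings of ICAPS-2003*.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proceedings of NeurIPS-2019*. arXiv:1905.11527.

Fearnley, J., & Savani, R. (2015). The complexity of the simplex method. In *Proceedings of STOC-2015*.

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, *132*, 113–128.

Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

McMahan, H. B., Likhachev, M., & Gordon, G. (2005). Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proceedings of ICML-2005*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

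Strehl, A., Li, L., & Littman, M. (2006). PAC reinforcement learning bounds for RTDP and Rand-RTDP. AAAI Workshop Technical Report WS-06-11.

Varonka, A., & Watanabe, K. (2025). On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
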